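# The trade-off between bandwidth and mixing rate in nonparametric M-estimation for functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the bandwidth of a local M-estimator of regression must be matched to the speed of strong mixing. The covariates have law $\mu$ on a separable metric space, and $\varphi_n(x)$ is the mass of the smoothing window at $x$. Consistency means convergence in probability at a point drawn from $\mu$. We assume local continuity and moment conditions and, for necessity, a kernel bounded away from zero on its support.

Suppose that the total weight given to an observation is uniformly integrable, as it is in $\mathbb R^d$ and for partitioning weights in any space. Then, for mildly regular rates $a_k\downarrow0$, the estimator is consistent for all stationary processes with $\alpha(k)=O(a_k)$ if and only if $\log(n\varphi_n)/(1+\sum_{k\le n}a_k/k)\to\infty$ in $\mu$-measure. In particular, for a design with a density in $\mathbb R^d$, the bandwidth conditions of the i.i.d. case suffice exactly when $\sum a_k/k<\infty$.

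For Gaussian curves with polynomially decaying eigenvalues and $\varphi_n=n^{-\theta+o(1)}$, $0<\theta<1$, uniform integrability fails and a positive critical mixing exponent appears. We compute it. For Brownian covariates it equals $(7-4\sqrt3)\theta/\{3(1-\theta)\}$.

## 1. Introduction

Kernel smoothers for time series are usually analysed under strong mixing, and the admissible bandwidths then depend on how fast the mixing coefficients decay. See Boente and Fraiman (1989) for robust smoothers, and Masry (2005) and Ferraty and Vieu (2006) for functional covariates.

Let $\{X_i,Y_i\}_{i\in\mathbb Z}$ be stationary, where $Y_i$ is real and $X_i$ has law $\mu$ on a separable metric space $(\mathcal H,d)$. We consider the estimator $m_n(x)$ that minimizes
$$\sum_{i=1}^nK_n(x,X_i)\,\rho(Y_i-s)\tag{1.1}$$
over $s\in\mathbb R$. Here $\rho$ is a convex loss, and the main example of a weight is $K_n(x,z)=K(d(x,z)/h_n)$.

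Chen and Zhang (2009) proved weak and strong consistency and asymptotic normality of this estimator at a fixed point. They need more than summability of the mixing coefficients $\alpha(k)$, together with a bound on the joint small ball probabilities of $(X_i,X_j)$. Their Remark 4 observes that conditions on the bandwidth can be traded against conditions on the mixing rate. They also point out that mixing conditions are hard to verify. It is natural to ask how much mixing the estimator really needs.

There is a large literature on sufficient conditions. For integrated error in $\mathbb R^d$, the variance bounds of Rio (2017, Chapter 1) lead to the condition $nh_n^d/\sum_{k\le n}\alpha(k)\to\infty$, which reduces to the i.i.d. condition only for summable coefficients. Steinwart et al. (2009) and Lovas and Tukora (2026) treat regularized and median-of-means estimators under polynomial $\alpha$-mixing. Deb and Mukherjee (2024) balance dependence against complexity under $\beta$- and $\rho$-mixing. Under $\beta$-mixing one can also couple blocks with independent ones, but this is not possible for general $\alpha$-mixing data. Ergodicity alone is not enough for any procedure (Adams and Nobel, 1998; Nobel, 1999).

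The purpose of this paper is to find the actual trade-off for consistency at a point drawn from $\mu$, without any assumption on joint small ball probabilities. The answer depends on the geometry of the design.

When no small set of covariates receives much of the weight, the relevant quantity is $\sum_{k\le n}\alpha(k)/k$ rather than $\sum_{k\le n}\alpha(k)$. Theorem 2 gives a necessary and sufficient bandwidth condition for each mildly regular rate. To our knowledge this criterion is new. Its limiting case $\sum\alpha(2^j)<\infty$ is an $\alpha$-mixing counterpart of the series condition that Ibragimov (1975) introduced for the central limit theorem under $\rho$-mixing.

For Gaussian curves with polynomially decaying eigenvalues, the neighbours of a typical curve lie in a set of very small probability. Theorem 3 shows that the kernel estimator then has a positive critical mixing exponent, and gives its value.

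The paper is arranged as follows. Section 2 contains the assumptions and results, Section 3 the proofs, and Section 4 some examples. Three lemmas are proved in the Appendix.

## 2. Assumptions and main results

Let $\mathcal F_a^b$ be the $\sigma$-algebra generated by the observations with indices in $[a,b]$, and put
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$
We use the following assumptions.

**A1.** $K_n:\mathcal H^2\to[0,1]$ is measurable and vanishes when $d(x,z)>h_n$, where $h_n\to0$. Moreover $\varphi_n(x):=\int K_n(x,z)\,\mu(dz)>0$ for $\mu$-almost all $x$.

**A2.** $\rho$ is convex, $\psi(u)$ is a subgradient of $\rho$ at $u$, and $u\psi(u)>0$ for $u\ne0$.

**A3.** Let $\lambda(z,s)=E[\psi(Y_1-s)\mid X_1=z]$. There are $r>1$ and a measurable function $m$ such that, for every $s$ and $\mu$-almost all $x$:

1. $E[|\psi(Y_1-s)|^r\mid X_1=z]$ is bounded for $z$ near $x$;
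2. $\lambda(\cdot,s)$ is continuous at $x$;
3. $\lambda(x,s)>0$ if $s<m(x)$, and $\lambda(x,s)<0$ if $s>m(x)$.

**A4.** $K_n$ takes its values in $\{0\}\cup[c_K,1]$ for some $c_K>0$.

We take any measurable minimizer of (1.1), with $m_n(x)=0$ if all the weights vanish. We call $m_n$ *consistent* if
$$(\mu\otimes P)\{|m_n(x)-m(x)|>\varepsilon\}\to0\quad\text{for every }\varepsilon>0.$$
The geometry enters through
$$w_n(x,z)=\frac{K_n(x,z)}{\varphi_n(x)},\qquad \kappa_n(z)=\int w_n(x,z)\,\mu(dx).$$

**Remark 1.** A2 covers least squares, least absolute deviations, quantiles and Huber's loss. For bounded $\psi$, A3 imposes no moment condition on $Y_1$. The function $\kappa_n(z)$ is the total weight given to an observation at $z$, and $\int\kappa_n\,d\mu=1$. Boundedness of $\kappa_n$ is a population form of the first condition of Stone (1977).

Our main results are the following.

**Theorem 1.** *Let A1–A3 hold. Suppose that there are integers $q_n\ge1$ and numbers $M_n\ge1$ and $R_n\to\infty$ such that*
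$$\mu\{n\varphi_n<q_nR_n\}\to0,\qquad\int_{\{\kappa_n>M_n\}}\kappa_n\,d\mu\to0,\qquad M_n\sum_{k\le n}\frac{\alpha(q_nk)}k=o(\log R_n).\tag{2.1}$$
*Then $m_n$ is consistent.*

Let $\mathcal P(a_k)$ denote the class of stationary processes with $X_1\sim\mu$ that satisfy A3 and $\alpha(k)=O(a_k)$.

**Theorem 2.** *Let A1, A2 and A4 hold, and let $\{\kappa_n\}$ be uniformly $\mu$-integrable. Let $a_k>0$ be nonincreasing and tend to zero. Assume that either $\sum a_k/k<\infty$ or $a_k\ge k^{-1/8}$ for all large $k$. Put*
$$\Lambda_n=1+\sum_{k\le n}\frac{a_k}k .$$
*Then $m_n$ is consistent for every process in $\mathcal P(a_k)$ if and only if*
$$\frac{\log(n\varphi_n)}{\Lambda_n}\to\infty\quad\text{in }\mu\text{-measure}.\tag{2.2}$$
*Sufficiency requires neither A4 nor the either/or condition on $a_k$.*

**Remark 2.** If $\sum a_k/k<\infty$, then (2.2) is the i.i.d. condition $n\varphi_n\to\infty$. If the series diverges, then for each constant $c$ we construct a process in $\mathcal P(a_k)$ whose first $n$ observations contain, on average, only $O(ne^{-c\Lambda_n})$ distinct values. This loss of information affects every estimator.

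Now let $\mu$ be a centred Gaussian measure on a Hilbert space, with covariance eigenvalues $\sigma_i^2\sim c_0i^{-1/\omega}$, where $0<\omega<1$. For $0<\theta<1$ put
$$B=\frac\pi{\sin\pi\omega},\qquad N_n=\frac{2\theta\log n}{B(1-\omega^2)},\qquad\gamma=\frac{2-2\cos(\pi\omega/3)-\omega^2}{1-\omega^2}>0.$$
Choose the bandwidth so that
$$h_n^2\sim c_0B\,\omega(1+\omega)\,N_n^{1-1/\omega}.\tag{2.3}$$
By Lemma 3 of the Appendix, this makes $\log\varphi_n/\log n\to-\theta$ in $\mu$-measure.

**Theorem 3.** *In this Gaussian setting, let A2 and (2.3) hold, and let $K_n(x,z)=K(\|x-z\|/h_n)$, where $c_K\le K\le1$ on $[0,1]$ and $K=0$ elsewhere. Let $a>0$.*

*(i) If $a>\gamma\theta/(1-\theta)$, then $m_n$ is consistent for every process in $\mathcal P(k^{-a})$.*

*(ii) If $a<\gamma\theta/(1-\theta)$, then $m_n$ is inconsistent for some process in $\mathcal P(k^{-a})$. The process can be chosen $\beta$-mixing at the same rate, with bounded responses and constant $m$.*

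**Remark 3.** These theorems concern convergence in probability at a point drawn from $\mu$. They do not replace the results of Chen and Zhang (2009) at a prescribed point, and they make no claim about almost sure convergence. The boundary case $a=\gamma\theta/(1-\theta)$ is left open.

## 3. Proofs of the main results

The letters $C$ and $c$ denote positive constants that may change from line to line.

All the positive results follow from the next inequality. Its proof uses a doubling of blocks, as in Ibragimov (1975), on Cantor-like sets, as in Merlevède et al. (2009). The new step is to double Laplace transforms and to estimate the errors at all frequencies by a single Hilbert space covariance.

**Proposition 1.** *Let $\{\xi_t\}$ be stationary with mixing coefficients $\alpha(k)$, and let $N,M\ge1$. Let $g(x,\xi)$ be measurable and satisfy, for all $x$ and $\xi$,*
$$0\le g\le N,\qquad p(x):=Eg(x,\xi_0)\le1,\qquad\int g(x,\xi)\,\mu(dx)\le M.$$
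*If $q\ge1$ is an integer and $R=n/(qN)\ge2$, then, with an absolute constant $C$,*
$$E\int\Big|\frac1n\sum_{t=1}^ng(x,\xi_t)-p(x)\Big|\,\mu(dx)\le C\Big(R^{-1/4}+\frac M{\log R}\sum_{k\le n}\frac{\alpha(qk)}k\Big).\tag{3.1}$$

**Proof.** The left side is at most 2, so we may assume $R\ge2^{16}$.

*Step 1: doubling.* Put $q_j=q\lceil2^{j/2}\rceil$, $I_0=\{0\}$ and $\ell_0=0$. Define
$$I_{j+1}=I_j\cup(I_j+\ell_j+q_j),\qquad\ell_{j+1}=2\ell_j+q_j.$$
Then $|I_j|=2^j$ and $\max I_j=\ell_j\le3q2^j$. The two halves of $I_{j+1}$ are at distance $q_j$.

Let $S_j(x)$ and $S_j'(x)$ be the sums of $g(x,\xi_t)$ over these two halves. For $s>0$ put
$$\Phi_j(x,s)=Ee^{-sS_j(x)},\qquad c_j(x,s)=\operatorname{Cov}(e^{-sS_j(x)},e^{-sS_j'(x)})=\Phi_{j+1}-\Phi_j^2.$$
In the Hilbert space $L^2(\mu(dx)\,s^{-2}ds)$ consider the random elements
$$U=(1-e^{-sS_j(x)})\operatorname{sign}c_j(x,s),\qquad V=1-e^{-sS_j'(x)}.$$
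Since $\int_0^\infty(1-e^{-sy})^2s^{-2}ds\le2y$, both have squared norm at most $2M2^j$. Lemma 1 gives
$$\int_0^\infty\!\!\int|c_j(x,s)|\,\mu(dx)\,\frac{ds}{s^2}\le16M2^j\alpha(q_j).\tag{3.2}$$
Also, $|y^k-z^k|\le k|y-z|$ on $[0,1]$, so telescoping gives
$$|\Phi_J-\Phi_0^{2^J}|\le2^J\sum_{j<J}2^{-j-1}|c_j|.\tag{3.3}$$

*Step 2: choice of a frequency.* Let $J_0=\lceil\log_2(NR^{1/4})\rceil$ and $J_1=\lfloor\log_2(NR^{1/2})\rfloor$, so that $J_1-J_0\ge\frac18\log_2R$. Put
$$A=\sum_{j<J_1}\alpha(q_j),\qquad\mathcal E(s)=\sum_{j<J_1}2^{-j-1}\int|c_j(x,s)|\,\mu(dx).$$
Since $\alpha$ is nonincreasing and $2^{J_1}\le n$, we have $A\le4\sum_{k\le n}\alpha(qk)/k$. By (3.2),
$$\int_0^\infty\frac{\mathcal E(s)}s\,\frac{ds}s\le8MA.$$
Hence some $s\in(2^{-J_1},2^{-J_0}]$ satisfies $\mathcal E(s)/s\le CMA/\log R$. Fix this $s$, and choose $J\in(J_0,J_1]$ with $u:=s2^J\in(1,2]$. By (3.3),
$$\int|\Phi_J-\Phi_0^{2^J}|\,d\mu\le CMA/\log R.\tag{3.4}$$

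Next, $\Phi_0\le1-sp+s^2N/2$ and $sN\le R^{-1/4}$. Therefore $\Phi_0^{2^J}\le e^{-up}+2R^{-1/4}$.

Put $D=2^{-J}S_J$ and $y=u(D-p)$. Then $Ey=0$, and $y\ge D-1$ when $D>2$. Consequently
$$\Phi_J-e^{-up}=e^{-up}E(e^{-y}-1+y)\ge e^{-2}E(D-2)_+ .$$
Together with (3.4), this yields
$$E\int(D-2)_+\,d\mu\le C\big(R^{-1/4}+MA/\log R\big).\tag{3.5}$$

*Step 3: averaging over translates.* Let $D_t(x)$ be the average of $g(x,\xi_i)$ over $i\in I_J+t$. Replacing $n^{-1}\sum_{t\le n}g(x,\xi_t)$ by $n^{-1}\sum_{t\le n}D_t(x)$ changes the left side of (3.1) by at most $2\ell_J/n\le6R^{-1/2}$. Replacing $D_t$ by $G_t=\min(D_t,2)$, and $p$ by $EG_t$, changes it by at most twice the left side of (3.5).

Fix $x$, write $\mathcal F_t=\sigma(\xi_i:i\le t)$, and split
$$G_t-EG_t=\{G_t-E(G_t\mid\mathcal F_{t-q_J})\}+\{E(G_t\mid\mathcal F_{t-q_J})-EG_t\}.$$
Since $0\le G_t\le2$, the second term has $L^1$-norm at most $4\alpha(q_J)\le4A/J\le CA/\log R$.

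The first terms have variance at most 1. They are orthogonal at lags of at least $\ell_J+q_J$, and $\ell_J+q_J\le4nR^{-1/2}$. Their average therefore has $L^2$-norm at most $CR^{-1/4}$. Integrating over $x$ proves (3.1). □

**Proof of Theorem 1.** Define
$$H_n(x,s)=\frac1n\sum_{i=1}^nw_n(x,X_i)\,\psi(Y_i-s).$$
By convexity,
$$H_n(x,s)>0\ \Rightarrow\ m_n(x)\ge s,\qquad H_n(x,s)<0\ \Rightarrow\ m_n(x)\le s.\tag{3.6}$$

Let $f:\mathbb R\to[0,1]$ be measurable and let $G_n=\{n\varphi_n\ge q_nR_n\}$. Apply Proposition 1 to $\xi_t=(X_t,Y_t)$ and
$$g(x,(z,y))=1_{G_n}(x)\,w_n(x,z)\,1\{\kappa_n(z)\le M_n\}\,f(y),$$
with $N=n/(q_nR_n)$, $M=M_n$ and $q=q_n$. For large $n$ the set $G_n$ is nonempty, so $N\ge1$. The bound (3.1) tends to zero by (2.1). Removing the two indicators changes the expected $L^1(\mu)$ error by at most $2\mu(G_n^c)+2\int_{\{\kappa_n>M_n\}}\kappa_n\,d\mu\to0$.

It follows that $H_n-EH_n\to0$ in $\mu\otimes P$-measure when $\psi$ is replaced by its truncation $\max(-b,\min(\psi,b))$. By A1 and A3, for almost every $x$ the truncation error has expected absolute value at most $C_xb^{1-r}$ for large $n$. Moreover $EH_n(x,s)\to\lambda(x,s)$. Letting $n\to\infty$ and then $b\to\infty$, we obtain, for each $s$,
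$$H_n(\cdot,s)\to\lambda(\cdot,s)\quad\text{in }\mu\otimes P\text{-measure}.$$
By (3.6) and A3, the events $\{m<s<m_n\}$ and $\{m_n<s<m\}$ have measure tending to zero. Apply this on a grid of mesh $\varepsilon/2$ in a bounded interval that contains $m(x)$ with $\mu$-probability close to one. Consistency follows. □

**Proof of Theorem 2.** Under (2.2) there are $b_n\to\infty$ with $\mu\{\log(n\varphi_n)<b_n\Lambda_n\}\to0$. Theorem 1 applies with $q_n=1$, $R_n=e^{b_n\Lambda_n}$ and $M_n=b_n^{1/2}$. This proves sufficiency.

Suppose that (2.2) fails. Then, for some $c_1>0$ and along a subsequence, the sets
$$G_n=\{0<n\varphi_n\le e^{c_1\Lambda_n}\}$$
have measure bounded away from zero. Take $Y_i\equiv1$, so that A3 holds with $m\equiv1$. By A4, the window $\{z:K_n(x,z)>0\}$ has measure at most $\varphi_n(x)/c_K$.

It suffices to find a process $\{X_i\}$ with $\alpha(k)=O(a_k)$ for which, uniformly in $x\in G_n$, the window contains no observation with probability bounded away from zero. If $\Lambda_n$ is bounded, an i.i.d. sequence does this. We may therefore assume that $\Lambda_n\to\infty$ and that $a_k\ge k^{-1/8}$ for large $k$.

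*Step 1: construction.* Put $c_2=3(c_1+1)$ and
$$\chi_k=k^{-1}\min(1/4,\,c_2a_{k^2}),\qquad F(k)=\prod_{i\le k}(1-\chi_i),\qquad F(0)=1.$$
We have $\sum_{i\le k}a_{i^2}/i\ge\frac13\sum_{j\le k^2}a_j/j$. Hence $F(k)\le Ce^{-(c_1+1)\Lambda_n}$ for $k\ge\sqrt n$. Since $\Lambda_n=o(\log n)$,
$$\sum_{k<n}F(k)\le Cne^{-(c_1+1)\Lambda_n},\qquad\text{while}\qquad F(k)\ge c(k+1)^{-1/4}.\tag{3.7}$$

Let $T$ satisfy $P(T>k)=F(k)$. The age chain of Lemma 2 has the invariant measure $\{F(i)\}$. The zeros of the corresponding two-sided chain define a shift-invariant $\sigma$-finite measure $\nu$ on sets $S\subset\mathbb Z$. We have $\nu(t\in S)=1$, and given $t\in S$ the gaps on both sides of $t$ are i.i.d. copies of $T$. Furthermore,
$$\nu(S\cap[1,n]\ne\emptyset)=\sum_{k<n}F(k).$$

Let $\Pi$ be a Poisson process of triples $(S,z,v)$ with intensity $\nu(dS)\,\mu(dz)\,dv$, where $v>0$. Among the triples with $t\in S$, select the one with the smallest $v$, and let $X_t$ be its label $z$. Then $\{X_t\}$ is stationary with marginal $\mu$, and the selected value of $v$ is standard exponential.

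*Step 2: empty windows.* Let $Z_n$ be the number of distinct triples selected at times $1,\dots,n$. Count separately those with $v\le v_n:=(c_1+1)\Lambda_n$ and the others. By (3.7),
$$EZ_n\le v_n\sum_{k<n}F(k)+ne^{-v_n}\le Cn\Lambda_ne^{-(c_1+1)\Lambda_n}.$$
The labels are i.i.d. and independent of the pairs $(S,v)$. For $x\in G_n$, the window is therefore occupied with probability at most
$$EZ_n\,\varphi_n(x)/c_K\le C\Lambda_ne^{-\Lambda_n}\to0.$$

*Step 3: correlation under $\nu$.* Let $q\ge9$. Let $f,g\in L^2(\nu)$ depend only on $S\cap(-\infty,0]$ and on $S\cap[q,\infty)$, respectively. We claim that
$$\Big|\int fg\,d\nu\Big|\le\varrho_q\|f\|\,\|g\|,\qquad\varrho_q=\pi c_2a_q+Cq^{-1/8}.\tag{3.8}$$

Let $q-1-U$ be the last point of $S$ before $q$, and let $q+V$ be the first point from $q$ on. Then $\nu(U=i)=\nu(V=i)=F(i)$, and
$$\nu(U=i,V=j)=\chi_{i+j+1}F(i+j)\le\chi_{i+j+1}\sqrt{F(i)F(j)}.$$
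Put $f_i=\nu(f\mid U=i)\sqrt{F(i)}$ and $g_j=\nu(g\mid V=j)\sqrt{F(j)}$. Then $\sum f_i^2\le\|f\|^2$ and $\sum g_j^2\le\|g\|^2$. By the renewal property,
$$\Big|\int fg\,d\nu\Big|\le\sum_{i,j\ge0}\chi_{i+j+1}|f_i||g_j|.$$

For $i\ge\sqrt q$ we have $\chi_{i+j+1}\le c_2a_q/(i+j+1)$. By Hilbert's inequality, these terms contribute at most $\pi c_2a_q\|f\|\|g\|$.

For $i<\sqrt q$ put $t=q-1-i\ge q/2$. Let $U_0$ be the age at time 0, and let $u_t$ be as in Lemma 2. The renewal property gives
$$\nu(f\mid U=i)=\nu(f\mid t\in S)=\int f\,u_t(U_0)\,d\nu.$$
Now $\int u_t(U_0)\,d\nu=1$, and $\sup u_t\le Cq^{-3/4}$ by Lemma 2 and (3.7). The Cauchy–Schwarz inequality gives $f_i^2\le Cq^{-3/4}\|f\|^2$, whence $\sum_{i<\sqrt q}f_i^2\le Cq^{-1/4}\|f\|^2$. A second use of Hilbert's inequality proves (3.8).

*Step 4: mixing.* By Fubini's theorem, (3.8) also holds when $f$ and $g$ depend in addition on $(z,v)$. Thus the two corresponding closed subspaces $\mathcal G_-$ and $\mathcal G_+$ of $L^2(\nu\otimes\mu\otimes dv)$ have orthogonal projections whose product has norm at most $\varrho_q$. For their $k$-fold tensor powers the bound is $\varrho_q^k$.

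We use the Fock space identity of Last and Penrose (2011, Theorem 1.1). For square integrable functionals of a Poisson process with $\sigma$-finite intensity, it states that
$$\operatorname{Cov}(W,W')=\sum_{k\ge1}\frac1{k!}\langle ED^kW,\,ED^kW'\rangle,$$
where $D^k$ is the $k$-fold add-one-point difference operator.

If $W$ is a function of $\{X_t\}_{t\le0}$, it depends on each triple only through $(S\cap(-\infty,0],z,v)$. Hence $ED^kW\in\mathcal G_-^{\otimes k}$. Likewise $ED^kW'\in\mathcal G_+^{\otimes k}$ if $W'$ is a function of $\{X_t\}_{t\ge q}$. Once $\varrho_q\le1$, the identity gives
$$|\operatorname{Cov}(W,W')|\le\varrho_q(\operatorname{Var}W\operatorname{Var}W')^{1/2}.$$
Taking indicators, we get $\alpha(q)\le\varrho_q=O(a_q)$. □

**Proof of Theorem 3.** For (i), choose $\varepsilon>0$ with $a(1-\theta-2\varepsilon)>\gamma\theta+\varepsilon$, and put
$$q_n=\lceil n^{1-\theta-2\varepsilon}\rceil,\qquad R_n=n^{\varepsilon/2},\qquad M_n=n^{\gamma\theta+\varepsilon}.$$
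The first two conditions in (2.1) follow from Lemma 3. The third holds because $M_nq_n^{-a}\to0$. Theorem 1 applies.

For (ii), choose $\varepsilon>0$ with $a(1-\theta+\varepsilon)\le\gamma\theta-\varepsilon$. Take $\delta$ and $E_n$ from Lemma 3(c). Fix $0<\eta<\min(\varepsilon,\delta,1-\theta)$ and put $L_n=n^{1-\theta+\eta}$. Then $\mu(E_n)\le L_n^{-a}$.

Choose $n_1<n_2<\cdots$ so sparse that $L_{n_{l+1}}\ge2L_{n_l}$ and $\sum_{j>l}\mu(E_{n_j})\le n_l^{-2}$. Define the disjoint sets $E_l'=E_{n_l}\setminus\bigcup_{j>l}E_{n_j}$.

*Step 1: construction.* Let $X\sim\mu$, $Y\sim U[-1,1]$ and $U\sim U[0,1]$ be independent. Put $L=\max(1,L_{n_l}U^2)$ if $X\in E_l'$, and $L=1$ if $X$ lies in none of these sets. Then $P(L>y)\le Cy^{-a}$.

Let $P_0$ be the law of $(X,Y,L)$. Put $c_*=E(1/L)$ and $dQ=dP_0/(c_*L)$. Consider the Markov chain that keeps its current state with probability $1-1/L$ and otherwise redraws it from $Q$. Chains of this type were used by Doukhan et al. (1994). The law $P_0$ is invariant, and we take the stationary version.

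For this process, $\lambda(z,s)=E\psi(Y-s)$ does not depend on $z$. By A2 it changes sign at a unique point $m_0\in(-1,1)$. Thus A3 holds with $m\equiv m_0$.

*Step 2: mixing.* The redraw times form a renewal process whose gaps satisfy $P(T>j)=E_Q(1-1/L)^j$. This sequence is log-convex, so the hazard is nonincreasing. In stationarity, the probability of no redraw in $j$ steps is
$$G(j)=E(1-1/L)^j\le Ee^{-j/L}=O(j^{-a}).$$
The first redraw after time 0 occurs by time $k/2$, except with probability $G(\lfloor k/2\rfloor)$. From that redraw on, the process is independent of the past. By Lemma 2 it can be coupled with a stationary copy so that the two redraw together at the copy's next redraw, and agree afterwards. Hence
$$\alpha(k)\le\beta(k)\le2G(\lfloor k/2\rfloor)=O(k^{-a}).$$

*Step 3: one run dominates the window.* Let $n=n_l$. Let $W$ be the ball of radius $h_n$ about $x$, and put $p=\mu(W\cap E_l')$. By Lemma 3, uniformly for $x$ in sets of measure tending to one,
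$$p=n^{-\theta+o(1)},\qquad\mu(W\setminus E_l')\le n^{-\theta-\delta+o(1)}.$$
Put $y_*=(np)^2/L_n=n^{1-\theta-\eta+o(1)}$.

Call the period between two successive redraws a run. The run in progress at time 1 has its covariate in $W$ with probability tending to zero. The later runs are i.i.d., and only the first $n$ of them can meet $[1,n]$. Let $Z_i$ be the length of the $i$th run if its covariate is in $W$, and zero otherwise.

Given $L$, a run has mean length $L$. Therefore
$$nE\min\Big(\frac{Z_1}{y_*},1\Big)\le\frac n{c_*}E\Big[1_W(X)\min\Big(\frac1{y_*},\frac1L\Big)\Big]\le\frac n{c_*}\Big(\frac{\mu(W\setminus E_l')}{y_*}+\frac{2p}{\sqrt{y_*L_n}}\Big)\le C.$$
It follows that $E\exp(-\sum_{i\le n}Z_i/y_*)\ge(1-C/n)^n$. Hence there are constants $C_1,c>0$ such that, for large $n$,
$$P\Big(\sum_{i\le n}Z_i\le C_1y_*\Big)\ge c.\tag{3.9}$$

Fix $b>C_1$. We have $y_*\to\infty$ and $y_*/L_n\to0$. A run with $L\in[by_*,4by_*]$ lasts longer than $by_*$ with probability at least $1/4$. Consequently
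$$P(Z_1>by_*)\ge\frac p{c_*}\sqrt{\frac{by_*}{L_n}}\;\frac1{16\,by_*}=\frac1{16c_*\sqrt b\,n}.\tag{3.10}$$

Put $\eta_0=(1-m_0)/3$. For $i\le c_*n/2$, consider the event that

- $Z_i>by_*$,
- the response of run $i$ exceeds $m_0+2\eta_0$, and
- $\sum_{j\le n,\,j\ne i}Z_j\le C_1y_*$.

These events are disjoint. By (3.9), (3.10) and independence, their union has probability at least $c_b>0$. The runs have mean length $1/c_*$, so the first $\lfloor c_*n/2\rfloor$ of them end before time $n$ with probability tending to one.

Thus, with probability at least $c_b-o(1)$,
$$n\varphi_n(x)\,H_n(x,m_0+\eta_0)\ge y_*\{c_Kb\,\psi(\eta_0)-C_1|\psi(-2)|\}.$$
The right side is positive if $b$ was chosen large enough. By (3.6), $m_n(x)\ge m_0+\eta_0$ on this event. Hence $m_n$ is inconsistent. □

## 4. Examples

**Example 1.** Let $\mathcal H=\mathbb R^d$ and let $K$ be as in Theorem 3. A ball of radius $h_n$ is covered by $C_d$ sets of diameter at most $h_n$. On each such set $A$ we have $\varphi_n\ge c_K\mu(A)$. Hence $\kappa_n\le C_d/c_K$.

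If $\mu$ has a density, then $\varphi_n(x)\asymp h_n^d$ for almost every $x$, and (2.2) becomes $\log(nh_n^d)/\Lambda_n\to\infty$. The table compares this with the condition obtained from variance bounds.

| Mixing rate | Condition from variance bounds | Necessary and sufficient condition |
|---|---|---|
| $O(k^{-a})$, $0<a<1$ | $n^ah_n^d\to\infty$ | $nh_n^d\to\infty$ |
| $O((\log k)^{-b})$, $b>1$ | $h_n^d(\log n)^b\to\infty$ | $nh_n^d\to\infty$ |
| $O(1/\log k)$ | $h_n^d\log n\to\infty$ | $nh_n^d/(\log n)^C\to\infty$ for every $C$ |
| $O((\log k)^{-b})$, $0<b<1$ | $h_n^d(\log n)^b\to\infty$ | $\log(nh_n^d)/(\log n)^{1-b}\to\infty$ |

Whenever $\Lambda_n\to\infty$, the choice $nh_n^d=e^{\Lambda_n}$ satisfies the i.i.d. conditions but violates (2.2).

**Example 2.** Let $\mathcal H$ be general and let $K$ be as before. Suppose that the balls of radius $h$ centred in the support of $\mu$ all have measure between two fixed multiples of a function $\phi(h)$. Then $\kappa_n$ is bounded on the support, and Theorem 2 holds with $\phi(h_n)$ in place of $\varphi_n$.

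Alternatively, take a countable Borel partition of $\mathcal H$ into cells of diameter at most $h_n$. Let $K_n(x,z)$ indicate that $x$ and $z$ lie in the same cell. Then $\kappa_n=1$ almost everywhere, so Theorem 2 applies to every design.

**Example 3.** For Brownian motion in $L^2[0,1]$ we have $\omega=1/2$ and $c_0=\pi^{-2}$. Condition (2.3) reads $h_n^2\sim9/(32\,\theta\log n)$, and the critical mixing exponent is
$$\frac{7-4\sqrt3}{3}\cdot\frac\theta{1-\theta}.$$
It is about $0.024$ at $\theta=1/2$, and it tends to infinity as $\theta\to1$.

This obstruction can be removed without enlarging the windows. Fix $\varepsilon<(1-\theta)/2$. By Lemma 3(a) and a random choice of centres, some $\lceil n^{\theta+\varepsilon}\rceil$ balls of radius $h_n$ cover all but $o(1)$ of the mass. Make these balls disjoint, and partition the remainder into cells of diameter at most $2h_n$. For this partition, $\mu\{\varphi_n<n^{-\theta-2\varepsilon}\}\to0$. By Theorem 2, the partitioning M-estimator is consistent on $\mathcal P(k^{-a})$ for every $a>0$.

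## Appendix

The first lemma is due, up to the constant, to Dehling and Philipp (1982). The second is a discrete form of a monotonicity argument of Brown (1980).

**Lemma 1.** *Let $U$ and $V$ be random elements of a separable real Hilbert space with $\|U\|^2,\|V\|^2\le b$. If $\alpha$ is the mixing coefficient between $\sigma(U)$ and $\sigma(V)$, then*
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8b\alpha.$$

**Proof.** By approximation we may assume that $U$ and $V$ are constant on finite partitions $\{A_i\}$ and $\{B_j\}$. Put $c_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$. Then $|\sum c_{ij}s_it_j|\le4\alpha$ for all $s_i,t_j\in[-1,1]$. Grothendieck's inequality gives the same bound for inner products of vectors in the unit ball, multiplied by a constant smaller than 2 (Krivine, 1979). □

**Lemma 2.** *Let $T$ be a positive integer variable with nonincreasing hazard $\chi_k=P(T=k\mid T\ge k)$. The age chain moves from $i$ to $0$ with probability $\chi_{i+1}$, and to $i+1$ otherwise. Two copies started from $i\le i'$ can be coupled so that the first is at $0$ whenever the second is. Moreover, the probability $u_t(i)$ of being at $0$ at time $t$, starting from $i$, satisfies*
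$$u_t(i)\le\frac1{(t+1)P(T>t)}.$$

**Proof.** Drive both copies by the same uniform variables. Since the hazard is nonincreasing, their order is preserved. Thus $u_t(i)\le u_t(0)$, and hence $u_{t+1}(0)\le u_t(0)$. Decomposing according to the last zero gives
$$1=\sum_{j\le t}u_j(0)P(T>t-j)\ge(t+1)\,u_t(0)\,P(T>t).\qquad□$$

The last lemma uses exponential tilting. For small balls around random centres, see Dereich (2003). The atypical position of neighbours under Gaussian measures underlies the failure of the density theorem; see Preiss (1981), Preiss et al. (2021) and the preprint arXiv:2612.15441. Here we need its exact exponent.

**Lemma 3.** *In the setting of Theorem 3, the following hold for every $\varepsilon>0$.*

*(a) $\log\varphi_n/\log n\to-\theta$ in $\mu$-measure.*

*(b) $\int\kappa_n1\{\kappa_n>n^{\gamma\theta+\varepsilon}\}\,d\mu\to0$.*

*(c) There are $\delta\in(0,1)$ and sets $E_n$ with $\mu(E_n)\le n^{-\gamma\theta+\varepsilon}$ such that*
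$$\mu\Big\{x:\int_{E_n^c}w_n(x,z)\,\mu(dz)>n^{-\delta}\Big\}\to0.$$

**Proof.** Write $N=N_n$ and put
$$t=N^{1/\omega}/c_0,\qquad y_i=t\sigma_i^2,\qquad v_i=y_i/(1+y_i)^2.$$
For $|\arg\zeta|<\pi$ we have $\int_0^\infty\log(1+\zeta u^{-1/\omega})\,du=B\zeta^\omega$. Use this identity at $\zeta=1$ and $\zeta=e^{\pm i\pi/3}$, and use its first two derivatives at $\zeta=1$. Since $1-v_i=(1+y_i+y_i^2)/(1+y_i)^2$, dominated convergence of Riemann sums gives
$$\sum\log(1+y_i)\sim BN,\qquad\sum\frac{y_i}{1+y_i}\sim\omega BN,$$
$$\sum v_i\sim\omega^2BN,\qquad-\sum\log(1-v_i)\sim\Big(2-2\cos\frac{\pi\omega}3\Big)BN.$$

Define
$$Z(x)=\int e^{-t\|z-x\|^2/2}\mu(dz),\qquad\mu_x(dz)=Z(x)^{-1}e^{-t\|z-x\|^2/2}\mu(dz).$$
In the eigenbasis, $\mu_x$ has independent Gaussian coordinates with means $x_iy_i/(1+y_i)$ and variances $\sigma_i^2/(1+y_i)$. Also
$$-2\log Z(x)=\sum\Big\{\log(1+y_i)+\frac{y_i}{1+y_i}\frac{x_i^2}{\sigma_i^2}\Big\}.$$
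Draw $x\sim\mu$ and then $z\sim\mu_x$. The variables $t^{1/2}(z_i-x_i)$ are independent and centred, with variances $v_i+y_i/(1+y_i)$. Both $-2\log Z(x)$ and $t\|z-x\|^2$ have variance $O(N)$. Hence, in probability,
$$-2\log Z(x)\sim(1+\omega)BN,\qquad t\|z-x\|^2\sim\omega(1+\omega)BN\sim th_n^2.\tag{A.1}$$

It follows that $\varphi_n(x)\le e^{th_n^2/2}Z(x)=n^{-\theta+o(1)}$ in measure.

For the lower bound, repeat the calculation with $t'=(1+\eta)t$ and $N'=(1+\eta)^\omega N$, where $\eta>0$ is small. For $x$ outside a set of vanishing measure, the new tilted law gives probability at least $1/2$ to the event
$$\{\omega(1+\omega)B-\eta\}N'\le t'\|z-x\|^2\le t'h_n^2.$$
Undoing the tilt gives $-2\log\varphi_n(x)\le\{(1-\omega^2)B+\eta+o(1)\}N'$. Letting $\eta\to0$ proves (a).

Next, $K_n(x,z)\le e^{t(h_n^2-\|z-x\|^2)/2}$. By (a) and (A.1), there are sets $G_n$ with $\mu(G_n)\to1$ on which $w_n(x,z)\le n^{o(1)}(d\mu_x/d\mu)(z)$, uniformly. Therefore, for every Borel set $A$,
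$$\int_{G_n}\int_Aw_n(x,z)\,\mu(dz)\,\mu(dx)\le n^{o(1)}\nu_n(A),\qquad\nu_n:=\int\mu_x\,\mu(dx).\tag{A.2}$$

The measure $\nu_n$ is centred Gaussian with variances $\sigma_i^2(1-v_i)$. Under $\nu_n$, the log-likelihood ratio $\mathcal L=\log(d\nu_n/d\mu)$ has the law of
$$\tfrac12\sum\{-\log(1-v_i)-v_i\zeta_i^2\},$$
where the $\zeta_i$ are independent standard normal. Its mean is $(\gamma\theta+o(1))\log n$. As $-\log(1-v)-v>0$ for $0<v<1$, the integral that gives this mean is positive, so $\gamma>0$.

We have $v_i\le1/4$ and $\sum v_i=O(\log n)$. By Bernstein's inequality, there is $\delta\in(0,1)$ such that, for large $n$,
$$\nu_n\{|\mathcal L-\gamma\theta\log n|>\tfrac\varepsilon2\log n\}\le n^{-3\delta}.\tag{A.3}$$

For (b), let $A=\{\kappa_n>n^{\gamma\theta+\varepsilon}\}$. Then $\mu(A)\le n^{-\gamma\theta-\varepsilon}$, so (A.3) gives $\nu_n(A)\le n^{-3\delta}+n^{-\varepsilon/2}$. By (A.2),
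$$\int_A\kappa_n\,d\mu\le\mu(G_n^c)+n^{o(1)}\nu_n(A)\to0.$$

For (c), let $E_n=\{\mathcal L\ge(\gamma\theta-\varepsilon)\log n\}$. Then $\mu(E_n)\le n^{-\gamma\theta+\varepsilon}$ and $\nu_n(E_n^c)\le n^{-3\delta}$. The claim follows from (A.2) and Markov's inequality. □
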